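\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\NTIME}{\mathsf{NTIME}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Built-in Consistency\\ for Invariant Neural Diffusion Processes}
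\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural diffusion processes model a random function through a score network that accepts any finite set of inputs.
Translation invariance is easy to build into such a network.
Consistency of the marginals is not, and it has been suggested that enforcing it must cost expressivity or scalability.
We prove a worst-case trade-off of this kind, with no unproven hypothesis.
We construct stationary binary processes on the line, observed in a window of length $L$, whose exact scores on any prescribed polylogarithmic number of inputs take $\polylog L$ operations.
Every architecture that guarantees consistency and translation invariance needs, for infinitely many of these processes, cost $L/\polylog L$ to fit their two-point marginals to accuracy $1/\polylog L$.
Cost is description length plus the deterministic time needed to evaluate a two-point marginal.
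For finite-precision diffusion samplers it is controlled by the network size, the number of steps and the precision.
Memorising sample paths attains the bound up to polylogarithmic factors.
For general randomised samplers, the same processes give a superpolynomial separation at constant total variation distance if and only if $\NEXP\not\subseteq\Ppoly$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models have been extended from vectors to functions in two ways.
One may generate a whole function, or its coefficients in a basis, and then evaluate it \citep{phillips2022,kerrigan2023}.
Alternatively, one may run a separate diffusion on each requested finite set of inputs, with a shared score network.
This second route gives neural diffusion processes (NDPs) \citep{dutordoir2023}.
They are attractive on large domains, because they only generate the values that are asked for.

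\citet{mathieu2023} showed how to make an NDP invariant for every value of its weights, by choosing an equivariant kernel and network.
They found no comparable way to guarantee \emph{consistency}, the requirement that all the generated laws be marginals of one stochastic process.
They suggested (in their App.~B.7) that outside the linear case consistency is hard to obtain without parameterising a process outright, and that it competes with flexibility and scalability.
Autoregressive neural processes give up consistency too \citep{bruinsma2023}.
For tabular foundation models, \citet{klotergens2026} ask whether it can be had without loss of expressivity.

Studying particular networks cannot settle whether this trade-off is real, since a better design might always exist.
A general answer has to deal with arbitrary networks, for which superpolynomial size lower bounds are normally out of reach.
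It also has to use targets that are easy without the constraint.

In this work we give such an answer for translation-invariant models.
The key observation is that a guarantee of consistency turns the weights of a network into a \emph{proof} that some process with the predicted marginals exists.
Invariance allows this proof to be checked at a few lags only.
An architecture that was consistent, invariant, cheap and expressive would therefore give short proofs of statements that are known to have none.

We make three contributions:
\begin{enumerate*}[label=(\alph*)]
\item We construct stationary binary processes whose exact scores are cheap on all small sets of inputs and on most large ones.
Any consistent and invariant architecture needs, infinitely often, a cost nearly linear in the window length to fit and deterministically evaluate their two-point marginals at inverse-polylogarithmic accuracy (Theorem~\ref{thm:main}).
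\item We transfer the bound to finite-precision NDPs, and show that it is tight up to polylogarithmic factors (Corollary~\ref{cor:ndp} and Proposition~\ref{prop:upper}).
\item For arbitrary consistent samplers, invariant or not, we show that a superpolynomial separation on these processes is equivalent to $\NEXP\not\subseteq\Ppoly$ (Theorem~\ref{thm:sampler}).
\end{enumerate*}

\section{Background}
\label{sec:background}

\textbf{Finite-marginal models.}
A \emph{design} is a finite list of inputs $x=(x_1,\dots,x_n)$.
A \emph{model} $q$ assigns a law $q_x$ on $\R^n$ to each design.
Our targets are processes $f:\R\to\{0,1\}$, so we threshold all model outputs at $1/2$ and regard $q_x$ as a law on $\{0,1\}^n$.
Thresholding cannot increase total variation distances.
The one- and two-point marginals of a stationary binary process are determined by
\[
c_f(h)=\E[f(0)f(h)] .
\]
For a model we put $c_q(0)=q_{(0)}(1)$ and $c_q(h)=q_{(0,h)}(1,1)$ for $h>0$.
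We say that $q$ \emph{fits $f$ at $(L,\eps)$} if $|c_q(h)-c_f(h)|\le\eps$ for all integers $0\le h<L$.

\textbf{Scores.}
With a white-noise kernel, the noised values on a design are $\mathbf Y_t=\alpha_tf(x)+\sigma_tZ$, where $Z\sim\mathrm N(0,\mathrm{Id})$ and $\sigma_t>0$.
An NDP is trained to approximate the score of their density $p_t$ \citep{song2021}.
Differentiating this Gaussian mixture gives
\begin{equation}
\label{eq:score}
\partial_i\log p_t(y)=\frac1{\sigma_t^2}\left(\alpha_t\,\frac{\E\big[f(x_i)\prod_j\psi_j(f(x_j))\big]}{\E\big[\prod_j\psi_j(f(x_j))\big]}-y_i\right),
\qquad \psi_j(b)=\mathrm e^{-(y_j-\alpha_tb)^2/2\sigma_t^2}.
\end{equation}
Scores at all noise levels, marginal likelihoods and conditional probabilities thus all reduce to the \emph{weighted marginals}
\begin{equation}
\label{eq:weighted}
\E\Big[\prod_{j=1}^n\psi_j(f(x_j))\Big],\qquad \psi_j:\{0,1\}\to[0,\infty).
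\end{equation}

\textbf{Nondeterministic time.}
Running times refer to multitape Turing machines, and $m$ denotes the length of an input word.
By the nondeterministic time hierarchy theorem \citep{seiferas1978,zak1983}, some language in $\NTIME(2^m)$ is not in $\NTIME(2^m/m)$.
By padding, $\NTIME(2^m)$ also contains an $\NEXP$-complete language.
Taking their disjoint union, we fix once and for all an $\NEXP$-complete language
\begin{equation}
\label{eq:language}
\W\in\NTIME(2^m)\setminus\NTIME(2^m/m).
\end{equation}
We discard words of length below $3$.
The class $\Ppoly$ consists of the languages with polynomial-size circuits, and $\MA$ of those with polynomial-length proofs that can be checked in randomised polynomial time.

\section{The price of consistency}
\label{sec:price}

\subsection{Consistent and invariant architectures}

We place no restriction on how a model is computed from its parameters.
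We only ask for guarantees on integer inputs, and only approximate ones, which strengthens the lower bound.

\begin{definition}[Architecture]
\label{def:arch}
An \emph{architecture} assigns a model $q$ on $\{0,\dots,L-1\}$ to each window length $L$, tolerance $\eps\in\{1,\frac12,\frac13,\dots\}$ and parameter string $\theta$.
It comes with a deterministic algorithm, the \emph{evaluator}, which on input $(L,\eps,\theta,h)$ returns $c_q(h)$ to within $\eps$.
The \emph{cost} of $\theta$ is its length plus the largest running time of the evaluator over $0\le h<L$.

The architecture is \emph{consistent} if, for all $(L,\eps,\theta)$ and all increasing designs $x$ of one or two points, $q_x$ is within $\eps$ in total variation of the corresponding marginal of $q_{(0,\dots,L-1)}$.
It is \emph{invariant} if $q_x$ is always within $\eps$ of $q_{x+u}$, for such designs and their translates in the window.
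\end{definition}

Any class of stationary models that satisfies Kolmogorov's conditions has both properties.
Constrained parameters are covered as well: a string that fails the constraint is sent to the zero process, and the test counts towards the cost.
In particular, $\theta$ may be an arbitrary network accompanied by a formal proof of the two properties.

The next result has a free parameter $N$, the number of inputs up to which the target is required to be easy.
Fix any integer function $N(m)$ that is computable in time $\poly(N(m))$ and satisfies $m\le N(m)\le2^{o(m)}$.

\begin{theorem}[Price of consistency]
\label{thm:main}
There is an absolute constant $C$ with the following property.
To each $w\in\W$, with $m=|w|$ and $N=N(m)$, one can associate a stationary process $f_w:\R\to\{0,1\}$, a window length $2^m\le L\le2^mN^C$ and a tolerance $\eps\ge N^{-C}$ such that:
\begin{enumerate}[label=(\roman*)]
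\item A single algorithm, given $w$ and $N$, computes the weighted marginals \eqref{eq:weighted} of $f_w$ exactly in $(nN)^C$ arithmetic operations, on every design of $n\le N$ real inputs.
It does the same, with probability at least $1-2^{-N}$, on a design of $n\le L/N^C$ independent uniform points of $[0,L]$.
On rational data it runs in polynomial time.
\item For every consistent and invariant architecture, there are infinitely many $w\in\W$ for which every parameter that fits $f_w$ at $(L,\eps)$ has cost at least $L/N^C$.
\end{enumerate}
\end{theorem}

When $N$ is a power of $m$, every power of $N$ is polylogarithmic in $L$.
By (i) and \eqref{eq:score}, the true scores on these designs then have a description of polylogarithmic length, and an architecture that is only required to be invariant fits $f_w$ at cost $\polylog L$.
Requiring consistency as well raises the cost to $L/\polylog L$.
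The family of targets is the same for all architectures.

\textbf{Diffusion samplers.}
In a \emph{finite-precision NDP}, the output on a design $x$ is the last state of a chain
\begin{equation}
\label{eq:chain}
\bar{\mathbf Y}_0=0,\qquad
\bar{\mathbf Y}_{k+1}=\big[F_\theta(k,x,\bar{\mathbf Y}_k)+G_\theta(k,x)Z_k\big]\in\R^n .
\end{equation}
Here the $Z_k\sim\mathrm N(0,\mathrm{Id}_n)$ are independent, and $[\cdot]$ rounds each coordinate to the nearest member of a finite list of dyadic numbers, breaking ties upwards.
The vector $F_\theta$ and the matrix $G_\theta$ are computed deterministically, in binary fixed-point notation.
This form covers the initial noise, Euler steps for the reverse SDE or the probability flow, and Langevin correctors, with any kernel.

For designs of one or two points, let $\theta$ specify the list and the number of steps, and let $\Lambda$ bound both the length of the list and that number.
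Let $T$ be the length of $\theta$ plus the largest time for one evaluation of $F_\theta$ and $G_\theta$ on such designs.
Nothing is assumed about the resources used on larger designs.

\begin{corollary}[Consistent NDPs are large]
\label{cor:ndp}
For every consistent and invariant architecture of finite-precision NDPs, there are infinitely many $w\in\W$ for which fitting $f_w$ at $(L,\eps)$ requires $T\Lambda^C\ge L/N^C$.
\end{corollary}

The reason is that on two inputs the chain has few states, so its law can be computed directly, see App.~\ref{app:ndp}.

\textbf{A matching architecture.}
The lower bound is attained by storing sample paths, see App.~\ref{app:upper}.

\begin{proposition}[Memorisation]
\label{prop:upper}
There is an exactly consistent and exactly invariant architecture that fits every stationary binary process at every $(L,\eps)$ with cost $L\cdot\poly(\log L,1/\eps)$.
\end{proposition}

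The Gaussian case is very different.
With $O(\eps^{-2}\log L)$ random Fourier features \citep{rahimi2007}, one obtains a stationary Gaussian process that matches any given unit-variance stationary covariance to within $\eps$ at all integer lags below $L$.
Every choice of frequencies gives a valid process.
Theorem~\ref{thm:main} shows that binary processes have no equally short parameterisation with efficiently computable covariances.

\subsection{General samplers}

Theorem~\ref{thm:main} says little about a model with many latent variables, whose two-point marginals may be easy to sample but expensive to evaluate deterministically.
We now treat that case.
A \emph{sampling architecture} is a randomised algorithm that, given a window length, a string $\theta$ and an integer design $x$ in the window, returns a sample from a law $q_x$ in time polynomial in its input length.
Extra running time can be paid for by padding $\theta$.
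We call it \emph{$\delta$-consistent} if, for each window and each $\theta$, there is one process whose law on every design $x$ is within $\delta$ of $q_x$ in total variation.
Invariance is not required.

\begin{theorem}[Consistent samplers]
\label{thm:sampler}
Let $N(m)=m^c$ for an integer $c\ge1$.
For each $w\in\W$ there is a distribution $\Pi_w$ over designs of $\poly(m)$ points in the window of length $2L$, on which the algorithm of Theorem~\ref{thm:main}(i) is exact with probability $1-\poly(m)2^{-m}$, such that:
\begin{enumerate}[label=(\roman*)]
\item Suppose $\NEXP\not\subseteq\Ppoly$.
For every $\frac1{10}$-consistent sampling architecture and every polynomial $p$, there are infinitely many $w\in\W$ for which all $\theta$ of length at most $p(m)$ satisfy
\[
\E_{x\sim\Pi_w}\,\mathrm{TV}\big(q_x,\operatorname{Law}(f_w(x))\big)\ge\tfrac45 .
\]
\item Suppose $\NEXP\subseteq\Ppoly$.
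Then some $0$-consistent sampling architecture reproduces every $f_w$ exactly on all integer designs, with parameters of length $\poly(m)$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:sampler}.

\subsection{From computations to two-point marginals}
\label{sec:reduction}

A set of integers \emph{avoids} $H$ if no two of its elements differ by a member of $H$.
Both theorems rest on the following reduction.

\begin{proposition}[Reduction]
\label{prop:reduction}
Given a word $w$ of length $m$ and an integer $N\ge m$, one can compute in time $\poly(N)$ an integer $2^m\le L\le2^m\poly(N)$, a set $H\subset\{1,\dots,L-1\}$ and rationals $\rho>\eta\ge1/\poly(N)$ such that:
\begin{enumerate}[label=(\alph*)]
\item If $w\in\W$, there is a stationary binary process $f_w$ that satisfies Theorem~\ref{thm:main}(i), with $c_{f_w}(0)=\rho$ and $c_{f_w}(h)=0$ for all $h\in H$.
\item If $w\notin\W$, every subset of $\{0,\dots,L-1\}$ that avoids $H$ has fewer than $(\rho-\eta)L$ elements.
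\end{enumerate}
\end{proposition}

The construction has three steps.
We first write a probabilistically checkable proof of $w\in\W$ periodically along the line, so that the same few tests apply at every position (App.~\ref{app:shift}).
The resulting marginals need not be easy, since they depend on an exponentially long proof.
We therefore split each bit into random shares and pass the tests through planar grids (App.~\ref{app:mask}).
A small design then learns nothing about the proof, and its posterior under independent noise factorises into Pfaffians and sums over trees.
Finally, we express all tests as forbidden distances in a single binary signal (App.~\ref{app:line}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L$ and $f_w$ from Proposition~\ref{prop:reduction}, and let $1/\eps=\lceil5(|H|+1)/\eta\rceil$.
Only (ii) remains.
Fix a consistent and invariant architecture and put $s=\lfloor2^m/N^{c}\rfloor$, with $c$ a constant to be chosen.

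Consider the following nondeterministic algorithm.
On input $w$, it computes $(L,H,\rho,\eps)$ and guesses a string $\theta$ of length at most $s$.
For each $h\in H\cup\{0\}$ it runs the evaluator for at most $s$ steps.
It accepts if all runs halt, the value at $0$ is at least $\rho-2\eps$, and the values on $H$ are at most $2\eps$.
Its running time is $O(s\poly(N))+2^{o(m)}$, where the degree of the polynomial does not depend on the architecture.
For a large absolute $c$ this is $O(2^m/m)$.

Suppose that it accepts, and let $A$ be the set of ones in a sample from $q_{(0,\dots,L-1)}$.
The evaluator, invariance and consistency each contribute an error of at most $\eps$.
Throughout the window we therefore have
\[
\mathbb P(a\in A)\ge\rho-5\eps,\qquad \mathbb P(a\in A,\ a+h\in A)\le5\eps\quad(h\in H).
\]
Delete the smaller element of each pair in $A$ whose difference is in $H$.
What remains avoids $H$, and has expected size at least $L(\rho-5(|H|+1)\eps)\ge(\rho-\eta)L$.
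By (b), $w\in\W$.

Conversely, if $w\in\W$ and a parameter of cost at most $s$ fits $f_w$, the algorithm accepts by (a).
If this happened for all but finitely many $w\in\W$, we would contradict \eqref{eq:language}.
So for infinitely many $w\in\W$, every fitting parameter costs at least $2^m/N^c\ge L/N^C$.
\end{proof}

\textbf{Higher dimensions.}
For fixed $d$, let $M=\lceil L^{1/d}\rceil$ and $\phi(x)=\sum_{i=1}^dM^{i-1}x_i$.
The field $f_w\circ\phi$ is translation invariant on $\R^d$, and its weighted marginals on $N$ inputs are just as cheap.
The map $\phi$ identifies $\{0,\dots,M-1\}^d$ with $\{0,\dots,M^d-1\}$, and each $h\in H$ is the image of at most $2^d$ difference vectors of this box.
Testing those vectors in the proof above gives the bound $M^d/N^{O(1)}$ for architectures on the box.
The cost is thus nearly linear in the volume.

\textbf{Missing differences.}
Motzkin's problem asks for the largest upper density $\mu(H)$ of a set of integers that avoids $H$ \citep{cantor1973}.
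Proposition~\ref{prop:reduction} gives $\mu(H)\ge\rho$ in case (a) and $\mu(H)\le\rho-\eta$ in case (b).
As a by-product, approximating $\mu(H)$ is $\NEXP$-hard when $H$ is written in binary and the inverse additive accuracy in unary.

\section{Related work}
\label{sec:related}

\paragraph{Consistency of neural processes.}
The question studied here comes from \citet{mathieu2023}.
\citet{young2026a} quantifies the conditioning inconsistency of conditional neural processes, and \citet{young2026b} compares what several neural process architectures can represent.
\citet{klotergens2026} measure inconsistency in trained models.
These results concern specified architectures, whereas Theorem~\ref{thm:main} concerns all that meet Definition~\ref{def:arch}.

\paragraph{Complexity of marginal problems.}
Deciding whether given pair marginals have a joint law is $\mathsf{NP}$-complete \citep{pitowsky1991}, and \citet{emerson2026} studies the compatibility of conditionals given by circuits.
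Translation-invariant tiling problems in the plane are $\NEXP$-complete \citep{gottesman2009}, also with a gap that is a small power of the side length \citep{aharonov2022}.
Our argument needs a gap of $1/\polylog L$ per site, a nearly linear reduction, and easy marginals in the positive case.
\citet{ullman2011} use probabilistically checkable proofs to show that private synthetic data matching two-way marginals is hard to generate, under a cryptographic assumption.

\paragraph{Short proofs and zero knowledge.}
Guessing a compressed proof in order to contradict the time hierarchy is the strategy of \citet{impagliazzo2002} and \citet{williams2013}.
We start from the proofs of \citet{bensasson2014}, and routing their symbols through a fixed network follows \citet{polishchuk1994}.
Proofs whose local views can be simulated were introduced by \citet{kilian1997}, and \citet{gur2024} construct them for $\NEXP$ with constantly many queries.
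\citet{broadbent2022} use local simulation for the quantum marginal problem.
A simulator only has to sample a view, while a score requires posterior inference from a noisy view.
To obtain this we combine sharing in the style of \citet{ishai2003} with the planar dimer method \citep{fisher1966,kasteleyn1967}.
Our last step uses the conflict graph of \citet{feige1996} and a robust form of the embedding of graphs in circulant graphs by distinct sums \citep{codenotti1998}.

\section{Discussion}
\label{sec:discussion}

We have shown that, in the worst case, a guarantee of consistency can make an invariant model of a stochastic process exponentially more expensive.
For two-point marginals at inverse-polylogarithmic accuracy, and with cost as in Definition~\ref{def:arch}, no architecture improves on memorisation by more than polylogarithmic factors, even on targets with cheap scores.
This gives a theoretical reason for building in symmetry while leaving consistency to training.

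Several restrictions should be kept in mind.
First, the targets are constructed for the purpose, and the bound holds for infinitely many of them. It does not predict the behaviour on a given dataset.
Second, the results concern guaranteed consistency. They do not exclude a small network that happens to be consistent but has no short certificate of this fact.
Third, at constant accuracy our separation is conditional. For these targets and general samplers, Theorem~\ref{thm:sampler}(ii) shows that the condition is necessary.
Fourth, the cheap scores are those of white noise, and we do not claim that they are cheap on every large design.
Finally, our targets in dimension $d\ge2$ are not isotropic. We do not know whether rotation invariance lowers the price.

\begin{thebibliography}{99}\small
\bibitem[Aharonov and Irani(2022)]{aharonov2022} D.~Aharonov and S.~Irani. Translationally invariant constraint optimization problems. arXiv:2209.08731, 2022.
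\bibitem[Ben-Sasson and Viola(2014)]{bensasson2014} E.~Ben-Sasson and E.~Viola. Short PCPs with projection queries. \emph{ICALP}, 2014.
\bibitem[Broadbent and Grilo(2022)]{broadbent2022} A.~Broadbent and A.~B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{SIAM J. Comput.}, 51, 2022.
\bibitem[Bruinsma et~al.(2023)]{bruinsma2023} W.~Bruinsma et al. Autoregressive conditional neural processes. \emph{ICLR}, 2023.
\bibitem[Cantor and Gordon(1973)]{cantor1973} D.~G. Cantor and B.~Gordon. Sequences of integers with missing differences. \emph{J. Combin. Theory A}, 14, 1973.
\bibitem[Codenotti et~al.(1998)]{codenotti1998} B.~Codenotti, I.~Gerace and S.~Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. \emph{Linear Algebra Appl.}, 285, 1998.
\bibitem[Dutordoir et~al.(2023)]{dutordoir2023} V.~Dutordoir, A.~Saul, Z.~Ghahramani and F.~Simpson. Neural diffusion processes. \emph{ICML}, 2023.
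\bibitem[Emerson(2026)]{emerson2026} G.~Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.
\bibitem[Feige et~al.(1996)]{feige1996} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM}, 43, 1996.
\bibitem[Fisher(1966)]{fisher1966} M.~E. Fisher. On the dimer solution of planar Ising models. \emph{J. Math. Phys.}, 7, 1966.
\bibitem[Gottesman and Irani(2009)]{gottesman2009} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. \emph{FOCS}, 2009.
\bibitem[Gur et~al.(2024)]{gur2024} T.~Gur, J.~O'Connor and N.~Spooner. A zero-knowledge PCP theorem. arXiv:2411.07972, 2024.
\bibitem[Impagliazzo et~al.(2002)]{impagliazzo2002} R.~Impagliazzo, V.~Kabanets and A.~Wigderson. In search of an easy witness: exponential time vs.\ probabilistic polynomial time. \emph{J. Comput. Syst. Sci.}, 65, 2002.
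\bibitem[Ishai et~al.(2003)]{ishai2003} Y.~Ishai, A.~Sahai and D.~Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
\bibitem[Kasteleyn(1967)]{kasteleyn1967} P.~W. Kasteleyn. Graph theory and crystal physics. In \emph{Graph Theory and Theoretical Physics}. Academic Press, 1967.
\bibitem[Kerrigan et~al.(2023)]{kerrigan2023} G.~Kerrigan, J.~Ley and P.~Smyth. Diffusion generative models in infinite dimensions. \emph{AISTATS}, 2023.
\bibitem[Kilian et~al.(1997)]{kilian1997} J.~Kilian, E.~Petrank and G.~Tardos. Probabilistically checkable proofs with zero knowledge. \emph{STOC}, 1997.
\bibitem[Kl\"otergens et~al.(2026)]{klotergens2026} C.~Kl\"otergens, V.~K. Yalavarthi, L.~Schmidt-Thieme and T.~Hanika. Do tabular foundation models agree with themselves? arXiv:2608.06004, 2026.
\bibitem[Mathieu et~al.(2023)]{mathieu2023} E.~Mathieu, V.~Dutordoir, M.~J. Hutchinson, V.~De~Bortoli, Y.~W. Teh and R.~E. Turner. Geometric neural diffusion processes. arXiv:2307.05431, 2023.
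\bibitem[Phillips et~al.(2022)]{phillips2022} A.~Phillips et al. Spectral diffusion processes. arXiv:2209.14125, 2022.
\bibitem[Pitowsky(1991)]{pitowsky1991} I.~Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Math. Program.}, 50, 1991.
\bibitem[Polishchuk and Spielman(1994)]{polishchuk1994} A.~Polishchuk and D.~A. Spielman. Nearly-linear size holographic proofs. \emph{STOC}, 1994.
\bibitem[Rahimi and Recht(2007)]{rahimi2007} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Seiferas et~al.(1978)]{seiferas1978} J.~Seiferas, M.~Fischer and A.~Meyer. Separating nondeterministic time complexity classes. \emph{J. ACM}, 25, 1978.
\bibitem[Song et~al.(2021)]{song2021} Y.~Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Ullman and Vadhan(2011)]{ullman2011} J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private synthetic data. \emph{TCC}, 2011.
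\bibitem[Williams(2013)]{williams2013} R.~Williams. Improving exhaustive search implies superpolynomial lower bounds. \emph{SIAM J. Comput.}, 42, 2013.
\bibitem[Young(2026a)]{young2026a} R.~Young. On the conditioning consistency gap in conditional neural processes. arXiv:2604.19312, 2026a.
\bibitem[Young(2026b)]{young2026b} R.~Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026b.
\bibitem[\v{Z}\'ak(1983)]{zak1983} S.~\v{Z}\'ak. A Turing machine time hierarchy. \emph{Theoret. Comput. Sci.}, 26, 1983.
\end{thebibliography}

\newpage
\appendix

\section{Organisation of appendices}

App.~\ref{app:shift} turns a word into a translation-invariant system of equations.
App.~\ref{app:mask} masks this system so that local inference becomes easy.
App.~\ref{app:line} embeds it in the line and proves Proposition~\ref{prop:reduction}.
App.~\ref{app:rest} contains the remaining proofs.

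\section{A translation-invariant proof system}
\label{app:shift}

We use the following form of \citet[Theorem~1.1]{bensasson2014}.
Each bit of one of their queries is a constant, a random bit or its negation, so the queries are affine maps.
Unused bits may be added to ensure $r\ge m$.

\begin{theorem}[Short proofs with affine queries]
\label{thm:pcp}
From a word $w$ of length $m$ one can compute, in time $\poly(m)$, an integer $r$ with $2^m\le2^r\le2^m\poly(m)$, affine maps $Q_1,\dots,Q_t:\F_2^r\to\F_2^r$ and a Boolean circuit $D$ with the following property.
For $\pi:\F_2^r\to\{0,1\}$, consider the fraction of $\omega\in\F_2^r$ with $D(\pi(Q_1\omega),\dots,\pi(Q_t\omega))=1$.
If $w\in\W$, it equals $1$ for some $\pi$.
If $w\notin\W$, it is at most $1/2$ for every $\pi$.
\end{theorem}

From now on $R=2^r$ and $S=\{0,\pm1,\pm2,\pm4,\dots,\pm R\}$.
We identify $\F_2^r$ with $\{0,\dots,R-1\}$ through binary digits.

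\subsection{Linking the queries}

We will store a separate table $A_j:\F_2^r\to\{0,1\}$ for each query, and must check that the tables come from one $\pi$.
A \emph{link} is a triple $(j,j',M)$, where $M$ is an affine bijection of $\F_2^r$.
It \emph{fails} at $\omega$ if $Q_j\omega=Q_{j'}M\omega$ but $A_j(\omega)\ne A_{j'}(M\omega)$.
No link fails when $A_j=\pi\circ Q_j$ for all $j$.

\begin{lemma}
\label{lem:links}
One can compute in time $\poly(m)$ a list of links with the following property.
If each fails on at most a fraction $\delta$ of $\F_2^r$, then for some $\pi$ every $A_j$ differs from $\pi\circ Q_j$ on at most a fraction $t(r+1)\delta$.
\end{lemma}

\begin{proof}
Order the queries by nondecreasing rank, and let $V_j$ be the kernel of the linear part of $Q_j$.
For each $v$ in a basis of $V_j$, include the link $(j,j,\omega\mapsto\omega+v)$.

Next let $j'<j$, and suppose that the images of $Q_j$ and $Q_{j'}$ have a nonempty intersection $I$.
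Choose affine sections $\sigma,\sigma'$ of $Q_j,Q_{j'}$ over $I$, and a linear injection $\iota:V_j\to V_{j'}$.
The map $\sigma(a)+v\mapsto\sigma'(a)+\iota(v)$ is an affine injection on $Q_j^{-1}(I)$.
Extend it to an affine bijection $M$ and include $(j,j',M)$.
Then $Q_{j'}M\omega=Q_j\omega$ whenever $Q_j\omega\in I$.

Assume that every link fails with probability at most $\delta$.
For each $v\in V_j$, expanding $v$ in the basis gives $\mathbb P(A_j(\omega)\ne A_j(\omega+v))\le r\delta$.
Let $\pi_j$ take the majority value of $A_j$ on each fibre of $Q_j$.
Averaging over $v$ shows that $A_j$ differs from $\pi_j\circ Q_j$ with probability at most $r\delta$.

Set $\pi(a)=\pi_{j'}(a)$ for the least $j'$ whose image contains $a$, and $\pi(a)=0$ if there is none.
Fix $j$, and classify $\omega$ by this least index $j'\le j$ for $a=Q_j\omega$.
The class $j'=j$ contributes at most $r\delta$ to the disagreement between $A_j$ and $\pi\circ Q_j$.
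In a class $j'<j$ we have $A_j(\omega)=A_{j'}(M\omega)=\pi_{j'}(Q_j\omega)$ outside a set of measure $\delta+r\delta$, because $M$ is a bijection.
Summing over $j'$ concludes the proof.
\end{proof}

\subsection{Equations along the line}

A \emph{configuration} is a family of bits $X_v(z)$, indexed by a finite set of \emph{tracks} $v$ and by \emph{sites} $z\in\Z$.
A \emph{shift system} is a list of equations over $\F_2$ of the form
\begin{equation}
\label{eq:nand}
X_{v_1}(z+s_1)\,X_{v_2}(z+s_2)+X_{v_3}(z+s_3)=1,\qquad s_1,s_2,s_3\in S,
\end{equation}
imposed at every site.
A site is \emph{violated} if one of the equations fails there.

\begin{proposition}
\label{prop:shift}
From $w$ one can compute in time $\poly(m)$ a shift system and a number $\gamma$, with $1/\gamma$ an integer bounded by $\poly(m)$, such that:
\begin{enumerate}[label=(\alph*)]
\item If $w\in\W$, some $R$-periodic configuration has no violated site.
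\item If $w\notin\W$, every configuration has more than $\gamma R$ violated sites among any $3R$ consecutive sites.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Construction.}
Use $r$ tracks for a counter $a(z)\in\{0,\dots,R-1\}$, and one track $A_j$ per query.
By Gaussian elimination, the map of each link is a product $M=g_1\circ\dots\circ g_k$ with $k\le k_0=O(r^2)$, in which each $g_l$ flips one bit or adds one bit to another.
As a difference of integers, $g_l(\omega)-\omega$ always lies in $S$.
Give each link $(j,j',M)$ new tracks $T_1,\dots,T_k$, and put $T_0=A_{j'}$.
At site $z$ we require:
\begin{enumerate}[label=(\arabic*)]
\item $a(z+2^i)\equiv a(z)+2^i\pmod R$ for $0\le i\le r$;
\item $D(A_1(z),\dots,A_t(z))=1$;
\item $T_l(z)=T_{l-1}\big(z+g_l(a(z))-a(z)\big)$, for each link and each $l$;
\item $A_j(z)=T_k(z)$ whenever $Q_ja(z)=Q_{j'}Ma(z)$, for each link.
\end{enumerate}
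These conditions are decided by a NAND circuit of size $\poly(m)$ that reads the sites $z+S$.
Give each gate its own track, so that its operation becomes an equation \eqref{eq:nand}.
Force the output $\xi$ to equal $1$ through the equation $\xi\zeta+\xi=1$, with a new track $\zeta$.
Conditions (1)--(4) then hold at every unviolated site.

\textbf{Completeness.}
If $w\in\W$, take $\pi$ from Theorem~\ref{thm:pcp}.
Set $a(z)=z\bmod R$, $A_j(z)=\pi(Q_ja(z))$ and $T_l(z)=\pi(Q_{j'}g_1\cdots g_la(z))$.
Fill in the gate values and put $\zeta=0$.

\textbf{Soundness.}
Suppose that at most $\gamma R$ sites of an interval of length $3R$ are violated.
We may take the interval to be $[0,3R)$.
Let $z_0$ be uniform in $[0,R)$.
For $0\le h<2R$, walk from $z_0$ to $z_0+h$ by adding the binary digits of $h$ one at a time.
The walk visits at most $r+2$ sites, each of which is violated with probability at most $\gamma$.
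If none is, then $z_0+h$ is unviolated and $a(z_0+h)\equiv a(z_0)+h$.

Hence for some $z_0$, this conclusion fails for at most $\delta R$ values of $h$, where $\delta=2(r+2)\gamma$.
Choose $b\in[z_0,z_0+R)$ with $a(z_0)+b-z_0\equiv0$.
Call $\omega\in[0,R)$ \emph{good} if $b+\omega$ is unviolated and $a(b+\omega)=\omega$.
All but a fraction $\delta$ are good.

Consider the tables $\omega\mapsto A_j(b+\omega)$.
If $\omega,\ g_k\omega,\ g_{k-1}g_k\omega,\ \dots,\ M\omega$ are all good, then (3) gives $T_k(b+\omega)=A_{j'}(b+M\omega)$, and by (4) the link does not fail at $\omega$.
The $g_l$ are bijections, so each link fails on at most a fraction $(k_0+1)\delta$.
By Lemma~\ref{lem:links} and (2), some $\pi$ is accepted with probability at least
\[
1-\delta-t^2(r+1)(k_0+1)\delta .
\]
This exceeds $1/2$ when $1/\gamma=10\,t^2(r+2)^2(k_0+1)$, and then $w\in\W$.
\end{proof}

\section{Masking and exact inference}
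\label{app:mask}

\subsection{The masked system}

Let $K=N+1$.
A \emph{sharing} of a bit is a list of $K$ bits, its \emph{shares}, whose sum over $\F_2$ is that bit.
Any $N$ shares of a uniformly random sharing are independent uniform bits.

\textbf{Products.}
Replace each bit $X_v(z)$ by a \emph{master} sharing stored at site $z$.
Consider an equation $\xi_1\xi_2+\xi_3=1$ at site $z$, and write $\xi_a^k$ for the master shares of $\xi_a$.
Store at site $z$ a further sharing $(\alpha_i)$ of $\xi_1$, for each $i$ a further sharing $(\beta_{ij})_j$ of $\xi_2$, and bits $\mu_{ij}$.
Replace the equation by the product equations $\mu_{ij}=\alpha_i\beta_{ij}$ and the parity equations
\begin{equation}
\label{eq:parity}
\sum_i\alpha_i+\sum_k\xi_1^k=0,\qquad
\sum_j\beta_{ij}+\sum_k\xi_2^k=0\quad(1\le i\le K),\qquad
\sum_{i,j}\mu_{ij}+\sum_k\xi_3^k=1 .
\end{equation}
Together they imply the original equation for the sums of the master shares.

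\textbf{Grids.}
Write a parity equation as $\tau_0+\dots+\tau_\ell=0$, where $\tau_0$ is its constant term.
Take a square grid with $K$ rows and $(\ell+1)K$ columns.
The node in row $1$ and column $iK+1$ is a \emph{terminal}, with \emph{demand} $\tau_i$.
All other nodes have demand $0$.
Store a bit for each edge at site $z$, and require that the edge bits at each node sum to its demand.

On a connected graph, such a system is solvable exactly when the demands sum to zero, and the number of solutions is then independent of the demands.
We may therefore replace each equation in \eqref{eq:parity} by the node equations of its own grid.
If a node equation has four variables, split the node into two vertices joined by a new edge, keeping the graph planar and leaving three variables in each vertex equation.
All variables at a node are still determined by the bits on its grid edges.

\textbf{Checks.}
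We call the product equations and the vertex equations \emph{checks}.
There are $\kappa$ checks per site, with $4\le\kappa\le\poly(N)$.
A check at $z$ involves at most three bits, which lie on distinct tracks and at sites in $z+S$.
If all checks at $z$ hold, then $z$ is unviolated in the configuration formed by the sums of the master shares.

\textbf{The random solution.}
Let $w\in\W$.
Shift the configuration of Proposition~\ref{prop:shift}(a) by a uniform element of $\{0,\dots,R-1\}$, and call the result $X$.
Given $X$, draw all sharings independently and uniformly, and compute the $\mu_{ij}$.
Then draw the edge bits of each grid independently and uniformly among its solutions.
All checks hold, and the law of the result is invariant under $z\mapsto z+1$.

\subsection{Weighted sums over checks}

\begin{lemma}[Planar parity sums; \citealp{fisher1966,kasteleyn1967}]
\label{lem:planar}
Consider a solvable system of demands on a planar graph of maximum degree three.
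Give each vertex a positive weight, as a function of its incident edge bits.
The average over all solutions of the product of the weights can be computed in polynomially many arithmetic operations.
\end{lemma}

\begin{proof}
Adding one fixed solution reduces to zero demands.
Rescale each weight so that it equals $1$ when all incident bits vanish.
Replace each vertex by a complete graph on its at most three edge ends, which preserves planarity.
Give the new edge between the ends $e,e'$ the vertex weight of the assignment in which exactly $e$ and $e'$ equal $1$.
Give the original edges weight $1$.
Solutions correspond to perfect matchings of the same weight, an original edge being matched exactly when its bit is $0$.
By Kasteleyn's theorem, the weighted count of perfect matchings of a planar graph is a Pfaffian, which can be computed by elimination.
Divide by the number of solutions.
\end{proof}

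\begin{proposition}[Exact local inference]
\label{prop:inference}
Let $w\in\W$.
Let $\mathcal Q$ be a finite set of checks such that, for each $z$, at most $N$ of them lie at sites in $z+S$.
Give each $c\in\mathcal Q$ a positive weight $\Psi_c$, as a function of its variables.
Under the random solution, $\E\prod_{c\in\mathcal Q}\Psi_c$ can be computed exactly in $\poly(N,|\mathcal Q|)$ operations, without knowledge of $X$.
\end{proposition}

\begin{proof}
\textbf{Summing over the edges.}
Condition on all sharings, so that different grids are independent.
In one grid, let $I$ and $J$ be the sets of rows and columns that contain a check of $\mathcal Q$, and put $U=I\times J$.
Since $|I|,|J|\le N<K$, the complement of $U$ is a union of whole rows and whole columns, with at least one of each.
It is therefore connected.

Take any assignment to the grid edges incident to $U$ that satisfies the node equations in $U$.
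It leaves a system on the complement whose demands sum to zero, so its number of extensions is always the same.
These edge bits are thus uniform subject only to the equations in $U$.

Split $U$ into rectangles, each the product of a maximal run of consecutive rows in $I$ and a maximal run of consecutive columns in $J$.
No edge is incident to two rectangles, so their contributions are independent.
A rectangle has at most $N$ columns and so contains at most one terminal.
Its contribution is either a constant or a function of the demand $\tau$ at that terminal.

To compute this contribution, keep only the weights inside the rectangle.
Put demand $\tau$ at its terminal, if it has one, and also at one node outside it.
Put demand $0$ everywhere else.
The argument above, applied to the rectangle alone, shows that its incident edges have the right law.
Lemma~\ref{lem:planar} then gives the contribution for $\tau=0$ and $\tau=1$.

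\textbf{Summing over the shares.}
We are left with constants and with factors of two kinds: functions of one terminal demand, and weights of product checks.
Substitute $\mu_{ij}=\alpha_i\beta_{ij}$.
Each nonconstant factor then depends on a single share or on a pair $(\alpha_i,\beta_{ij})$.
In either case it involves at most one share of any given sharing.

A grid yields at most $|J|$ nonconstant factors, which is at most its number of checks in $\mathcal Q$.
A sharing stored at $z$ is used only by products and grids at sites in $z+S$.
Hence at most $N$ shares of each sharing appear.
Given $X$, all the shares that appear are therefore independent uniform bits.

Each $\beta_{ij}$ shares a factor only with its own $\alpha_i$.
The remaining expectation is thus a sum over a disjoint union of stars, which we compute by summing over the leaves first.
No step uses $X$.
\end{proof}

\section{Embedding in the line}
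\label{app:line}

\subsection{Labels and offsets}

A \emph{label} is one of the $\kappa$ types of check together with a satisfying assignment of its variables.
Number the labels $1,\dots,\nu$, where $\nu\le8\kappa$.
Label $u$ at site $z$ \emph{conflicts} with label $u'$ at site $z'$ if they give different values to a common bit.
This relation depends on $z,z'$ only through $z-z'$.
It forces $|z-z'|\le2R$, and it forces $u\ne u'$ because a check uses each track at most once.
Distinct labels of the same check at the same site always conflict.

Let $G=3\nu^3+1$ and $o_u=u+Gu^2+G^2u^3$.
Let $B$ be the least power of two above $3o_\nu$, and put $O=\{o_1,\dots,o_\nu\}\subset\Z_B$.
A sum of three offsets modulo $B$ determines the first three power sums of their indices, and hence the multiset of indices.
The same follows for sums of two.
In particular, the differences $o_u-o_{u'}$ with $u\ne u'$ are distinct and nonzero modulo $B$.

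A \emph{frame} is a set $p+\varsigma O\subset\Z_B$, with $p\in\{0,\dots,B-1\}$ and $\varsigma=\pm1$.

\begin{lemma}
\label{lem:frame}
Let $E\subset\Z_B$ satisfy $E-E\subset O-O$.
Then $E$ lies in a frame, and this frame is unique if $|E|\ge3$.
\end{lemma}

\begin{proof}
After a translation we may assume $0\in E$.
Each other element is $o_u-o_v$ for a unique pair with $u\ne v$.
For two such pairs $(u,v)$ and $(u',v')$, the hypothesis gives $o_u+o_{v'}+o_b\equiv o_v+o_{u'}+o_a$ for some $a,b$.
So $\{u,v',b\}=\{v,u',a\}$ as multisets.
If $u\ne u'$ and $v\ne v'$, the left side has two entries outside $\{v,u'\}$ and the right side has at most one, which is impossible.

Any two pairs thus agree in a coordinate.
It follows that all have the same first coordinate $u$ or all have the same second coordinate $v$.
Accordingly $E\subset o_u-O$ or $E\subset O-o_v$.
Finally, distinct frames of the same sign meet in at most one point, and frames of opposite signs in at most two.
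\end{proof}

Set
\[
\lambda=\frac{40(r+1)\kappa}{\gamma},\qquad L=\lambda RB,\qquad \rho=\frac\kappa B,\qquad \eta=\frac\rho\lambda .
\]
Let $H$ consist of the positive integers $h$ of the following two kinds:
\begin{enumerate}[label=(H\arabic*)]
\item $h=|B(z-z')+o_u-o_{u'}|$, where $u$ at $z$ conflicts with $u'$ at $z'$;
\item $h\bmod B\notin O-O$, and $|h-\lambda Bs|<\lambda B$ for some $s\in\{0,1,2,4,\dots,R/2\}$.
\end{enumerate}
Then $H\subset\{1,\dots,L-1\}$ and $|H|\le3\nu^2+2\lambda B(r+1)$.
All these objects are computable in time $\poly(N)$, and they obey the bounds in Proposition~\ref{prop:reduction}.

\subsection{Proof of Proposition~\ref{prop:reduction}(a)}

\textbf{The process.}
In the random solution, each check selects exactly one label, which we call \emph{active}.
Let $P$ be independent and uniform on $[0,B)$, and define
\[
A=\{Bz+o_u:\ u\text{ is active at }z\},\qquad f_w(x)=\mathbf 1\{\lfloor x-P\rfloor\in A\}.
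\]
The law of $A$ is invariant under translation by $B$.
So $f_w$ is stationary, and its mean is $\kappa/B=\rho$.

All differences in $A$ lie in $O-O$ modulo $B$, so none is of kind (H2).
A difference $B(z-z')+o_u-o_{u'}$ with $u\ne u'$ determines $u$, $u'$ and $z-z'$.
Active labels never conflict, so no difference is of kind (H1).
Thus $c_{f_w}$ vanishes on $H$.

\textbf{Weighted marginals.}
Let $\Gamma=\bigcup_{s\in S}[Bs,Bs+B)$.
Call a design \emph{sparse} if every translate of $\Gamma$ contains at most $N$ of its points.
Every design of at most $N$ points is sparse.

Fix a sparse design and positive weights $\psi_j$.
The integers $\lfloor x_j-P\rfloor$ are constant as $P$ ranges over each of at most $nB+1$ subintervals of $[0,B)$.
On one subinterval, each $f_w(x_j)$ is either identically $0$ or the indicator of a given label at site $\lfloor(x_j-P)/B\rfloor$.
So $\prod_j\psi_j(f_w(x_j))$ is a constant times a product of positive weights of at most $n$ checks.
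Sparsity gives the hypothesis of Proposition~\ref{prop:inference}.
Applying that proposition and averaging over the subintervals computes \eqref{eq:weighted}.

For nonnegative weights, replace every $\psi_j$ by $\psi_j+u$.
The result is a polynomial in $u$ of degree at most $n$, whose value at $0$ is interpolated from $u=1,\dots,n+1$.
The algorithm consists of locating the inputs, Gaussian elimination, sums over stars and interpolation.
It therefore uses $\poly(N,n)$ operations, and polynomial time on rational data.

\textbf{Random designs.}
Every translate of $\Gamma$ lies in an integer translate of $\Gamma+[0,1]$, a set of measure at most $g=|S|(B+1)$.
At most $3L$ of these integer translates meet $[0,L]$.
So $n$ independent uniform points fail to be sparse with probability at most $3L(ng/L)^{N+1}$.
We have $g\le\poly(N)$ and $L\le2^N\poly(N)$.
For a large enough $C$, this probability is at most $2^{-N}$ whenever $n\le L/N^C$.
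\qed

\subsection{Proof of Proposition~\ref{prop:reduction}(b)}

Let $A\subset\{0,\dots,L-1\}$ avoid $H$ and have at least $(\rho-\eta)L=\kappa R(\lambda-1)$ elements.
We show that $w\in\W$.

\textbf{Reading a frame.}
An integer whose residue lies in the frame $p+\varsigma O$ has a unique expression $p+\varsigma(Bz+o_u)$.
We read it as label $u$ at site $z$.
Each site corresponds to an interval of $B$ consecutive integers.
By (H1), the labels read from $A$ in any one frame are free of conflicts.
Each site therefore receives at most $\kappa$ labels, and at most one per check.

\textbf{Most blocks have the same frame.}
For $0\le j<R$, let $A_j=A\cap[j\lambda B,(j+1)\lambda B)$.
By (H2) and Lemma~\ref{lem:frame}, the residues of $A_j$ lie in a frame.
So do the residues of $A_j\cup A_{j'}$ when $j$ and $j'$ differ in one binary digit.

A block meets at most $\lambda+1$ sites of its frame.
The deficits $\kappa(\lambda+1)-|A_j|$ are thus nonnegative, and their average is at most $2\kappa$.
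Call a block \emph{thin} if it has at most two residues.
A thin block has at most $2\lambda$ elements, and so has deficit at least $\kappa\lambda/2$.
At most a fraction $4/\lambda$ of the blocks are thin.

Every other block has a unique frame, and two such blocks whose indices differ in one digit have the same frame.
Draw $j$ and $j'$ independently and uniformly, and pass from one to the other by replacing the digits in order.
Each of the $r+1$ indices on this path is uniform.
With probability at least $1-4(r+1)/\lambda$, none of their blocks is thin.
Hence one frame contains the residues of all but $4(r+1)R/\lambda$ blocks.

\textbf{Decoding.}
Each block has at most $2\kappa\lambda$ elements.
So at least $\kappa R(\lambda-8r-9)$ elements of $A$ have their residue in this frame.
They occupy a range of $\lambda R+1$ consecutive sites.
The number of these sites that receive fewer than $\kappa$ labels is at most
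\[
\kappa(\lambda R+1)-\kappa R(\lambda-8r-9)\le10(r+1)\kappa R=\lambda\gamma R/4 .
\]
Assign the bits of the masked system as the labels prescribe, and set all other bits to $0$.
This is possible because there are no conflicts.
Every check holds at a site with $\kappa$ labels.
The sums of the master shares thus form a configuration with at most $\lambda\gamma R/4$ violated sites in the range.

The range contains $\lfloor\lambda/3\rfloor\ge\lambda/4$ disjoint intervals of $3R$ sites.
One of them has at most $\gamma R$ violated sites, so $w\in\W$ by Proposition~\ref{prop:shift}(b).
\qed

\section{Remaining proofs}
\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:ndp}}
\label{app:ndp}

We build an evaluator.
For $n\le2$, the chain \eqref{eq:chain} has at most $\Lambda^2$ states at each step.
The values of $Z_k$ that lead from one given state to another form a convex set, being an affine preimage of a product of intervals.

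Let $\delta$ be a negative power of $4$.
Replace $Z_k$ by the nearest point of the grid of mesh $\delta$ in $[-\delta^{-1/2},\delta^{-1/2}]^n$.
This changes the probability of any convex set by $O(\sqrt\delta)$.
Indeed, $Z_k$ leaves the box with probability $O(\delta)$, and the part of the box within distance $\delta$ of the boundary of the set has measure $O(\sqrt\delta)$.
The law of the last state therefore changes by $O(\Lambda^3\sqrt\delta)$ in total variation.
This is at most $\eps/2$ for some $1/\delta=O(\Lambda^6/\eps^2)$.

Enumerate the grid and propagate the law of the chain, keeping probabilities to $O(\log(2\Lambda/\eps))$ bits.
This gives $c_q(h)$ to within $\eps$, in time $(T+\log L)\poly(\Lambda/\eps)$.
In Theorem~\ref{thm:main}, both $\log L$ and $1/\eps$ are at most $\poly(N)$.
The claim follows from part (ii) of that theorem after enlarging $C$.
\qed

\subsection{Proof of Proposition~\ref{prop:upper}}
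\label{app:upper}

Let the model repeat the string $\theta$ periodically and shift it uniformly at random, the empty string giving the zero process.
This is a stationary process on $\Z$ for every $\theta$.
The number $c_q(h)$ is a cyclic autocorrelation of $\theta$, which can be computed in nearly linear time.

Given $f$, put $L'=2L/\eps$ and concatenate $k$ independent copies of $(f(0),\dots,f(L'-1))$.
Fix $0\le h<L$.
The pairs at lag $h$ inside the copies contribute an average of $k$ independent variables in $[0,1]$, with mean $(1-h/L')c_f(h)$.
The pairs that cross a boundary contribute between $0$ and $h/L'\le\eps/2$.
By Hoeffding's inequality, $|c_q(h)-c_f(h)|>\eps$ with probability at most $2\mathrm e^{-k\eps^2/2}$.
For $k=\lceil2\eps^{-2}\log(4L)\rceil$, some realisation works for all $h$.
Its length is $O(L\eps^{-3}\log(4L))$.
\qed

\subsection{Proof of Theorem~\ref{thm:sampler}}
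\label{app:sampler}

We use two results of \citet{impagliazzo2002}; see also \citet{williams2013} for the second.
First, $\NEXP=\MA$ if and only if $\NEXP\subseteq\Ppoly$.
Second, if $\NEXP\subseteq\Ppoly$, then for every exponential-time verifier, each accepted input has a witness that is the truth table of a polynomial-size circuit.

\textbf{The designs.}
Draw $a_1,\dots,a_k$ uniformly from $\{0,\dots,L-1\}$ and $h_1,\dots,h_k$ uniformly from $H$, all independently.
Here $k$ is a large constant multiple of $|H|/\eta^2$.
Let $\Pi_w$ be the law of the design $(a_i,a_i+h_i)_{i\le k}$.
It is defined for every word $w$.

The set $\Gamma-\Gamma$ contains $\poly(m)$ integers.
With probability $1-\poly(m)2^{-m}$, no translate of $\Gamma$ contains points from two different pairs.
The design is then sparse.

\textbf{A test.}
Accept a sample if no pair has values $(1,1)$ and the mean value at the $a_i$ is at least $\rho-\eta/4$.

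Suppose $w\in\W$.
Any $L$ consecutive integers contain at least $\lambda R-1$ complete sites.
Every realisation of $f_w$ thus has density at least $\rho-\eta/R\ge\rho-\eta/8$ on $\{0,\dots,L-1\}$.
By Hoeffding's inequality, $f_w$ passes with probability at least $0.99$.

Suppose $w\notin\W$, and fix any string $y\in\{0,1\}^{2L}$.
Let $d$ be its density on $\{0,\dots,L-1\}$, and let $\varphi$ be the probability that $y_{a_1}=y_{a_1+h_1}=1$.
Deleting the smaller element of every forbidden pair and applying Proposition~\ref{prop:reduction}(b) gives $d-|H|\varphi<\rho-\eta$.
Hence $d<\rho-\eta/2$ or $\varphi>\eta/(2|H|)$.
In both cases $y$ passes with probability at most $0.01$.
The same bound follows for every process, so a $\frac1{10}$-consistent model passes with probability at most $0.11$.

\textbf{Part (i).}
Suppose that the conclusion fails for some architecture and some polynomial $p$.
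Then all but finitely many $w\in\W$ have a parameter of length at most $p(m)$ that passes with probability at least $0.99-0.8=0.19$.
For $w\notin\W$, every parameter passes with probability at most $0.11$.
The test runs in polynomial time, up to a negligible error in drawing uniform integers from fair coins.
A constant number of independent repetitions separates the two cases.
So $\W\in\MA$.
Since $\W$ is $\NEXP$-complete, $\NEXP=\MA$, and hence $\NEXP\subseteq\Ppoly$.

\textbf{Part (ii).}
By Proposition~\ref{prop:shift}, checking that a table defines an $R$-periodic configuration without violated sites is an exponential-time verifier for $\W$.
If $\NEXP\subseteq\Ppoly$, each $w\in\W$ therefore has such a configuration that is computed by a circuit of size $\poly(m)$.

Let $\theta$ consist of a word and an arbitrary circuit for a periodic configuration.
Carry out the construction of $f_w$ on this configuration, except that at a violated site no grids are drawn and no label is active.
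Send malformed strings to the zero process.
Every $\theta$ defines a process, so the architecture is $0$-consistent.

To sample an integer design, draw the shift modulo $R$ and the value of $\lceil P\rceil$.
Then draw only those sharings and grids that the $n$ requested sites use.
As $R$ and $B$ are powers of two, this is exact and takes polynomial time.
With the circuit above, the process is $f_w$.
\qed

\end{document}
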